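# A note on the clusters that survive every tie-breaking in linkage-based hierarchical clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

A subset of a dataset is $D$-min-closed when the Hierarchical Agglomerative Clustering (HAC) algorithm with linkage $D$ forms it however ties are broken. For most standard linkages, Apresjan's condition is sufficient for this. We ask whether it can be refined into a necessary and sufficient condition that avoids examining the runs of the algorithm. We first characterize the linkages that depend only on the multiset of between-cluster dissimilarities and always retain the Apresjan clusters. Within this class, the answer is positive for single linkage and negative for every other linkage. For each of the others, a criterion of Apresjan's type must split the $n$ objects into $\Omega(n)$ groups, and recognizing $D$-min-closed subsets is coNP-hard. Under the Exponential Time Hypothesis, recognition cannot be done in time $2^{o(n\log n)}$, which matches the enumeration of all runs. For reducible linkages, $n$ can be replaced in the exponent by a branching degree of the Apresjan hierarchy.

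**Keywords**— Apresjan hierarchy, Linkage function, Ties, Min-closed subset, Computational complexity.

## 1 Introduction

When several pairs of clusters minimize a linkage $D$, the HAC algorithm chooses one arbitrarily, and its output may depend on the choice. The clusters that are formed whatever the choices are the *$D$-min-closed subsets* of Bertrand and Diatta [5]. These authors characterize them by a condition on every step of every run. They also give a sufficient condition that mentions no run, the $D$-Apresjan property. They deduce that Apresjan clusters [1] are $D$-min-closed for seven standard linkages, and they observe that their sufficient condition is not necessary. This leads to the question studied here: *for which linkages can the $D$-min-closed subsets be recognized without going through the runs?*

Ties have long been known to affect all the usual linkages except single linkage (see [10]). Leal *et al.* [15] measure how often a cluster occurs among the tied dendrograms. Labbé *et al.* [14] describe all complete-linkage dendrograms by a system of linear inequalities, and Bakkelund [2] shows that selecting the best-fitting one is NP-hard. Bateni *et al.* [3] use greedy matching to show that a single run of average linkage is hard to parallelize. Deligkas *et al.* [8] prove that several problems on greedy matchings with ties are NP-hard. Complete linkage performs greedy matching on triangle-free graphs, so plain hardness for that linkage is close to their results, and our Lemma 5.1 is in their spirit. Finally, Dreveton *et al.* [9] characterize the recursive update rules that retain all Apresjan clusters. Such rules do not include the median or quantile linkages.

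We know of no earlier classification of linkages by the difficulty of this recognition problem, and of no tight bound for it, even for complete or average linkage. Our contributions are the following.

1. A linkage defined from the multiset of between-cluster dissimilarities retains all Apresjan clusters if and only if it respects strict stochastic dominance (Theorem 3.1).
2. Every such linkage other than single linkage is as hard as possible, both for the size of a criterion and, under the Exponential Time Hypothesis (ETH), for running time (Theorem 4.2). No continuity or reducibility is assumed.
3. Recognition is coNP-complete, even on Euclidean data, for the complete, median, average, weighted average, Hausdorff, minimax and Ward linkages (Theorem 5.2).
4. For reducible linkages of the class, the difficulty is confined to one node of the Apresjan hierarchy (Theorem 5.3).

Section 2 fixes the terminology. Section 3 proves the characterization and shows that all linkages of the class, except single linkage, can imitate one combinatorial process. Section 4 derives the dichotomy, and Section 5 treats the standard linkages.

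## 2 Background

A *dataset* is a set $S$ of $n$ objects with a symmetric map $d$ such that $d(x,y)>d(x,x)=0$ for $x\ne y$. A linkage $D$ is understood as a rule that applies to every dataset. A *run* starts from the singletons and repeatedly merges a *minimal pair*, that is, two current classes that minimize $D$, until $S$ is formed. The classes that appear make up the hierarchy of the run. By [5, Theorem 3.4], a nonempty subset is $D$-min-closed if and only if it belongs to the hierarchy of every run. We take this as the definition.

A nonempty subset $C$ is an *Apresjan cluster* if $d(x,y)<d(x,z)$ for all $x,y\in C$ and $z\notin C$. These clusters form a hierarchy. The subset $C$ is *$D$-Apresjan* if
$$D(X,Y)<D(X,Z)\quad\text{and}\quad D(\{x\},Z)>0$$
for all disjoint nonempty $X,Y\subseteq C$, all nonempty $Z\subseteq S\setminus C$ and all $x\in C$. Every $D$-Apresjan subset is $D$-min-closed [5, Corollary 4.9]. We say that $D$ *preserves Apresjan clusters* if, in every dataset, every Apresjan cluster is $D$-min-closed.

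**Definition 2.1.** Let $d(A,B)$ be the multiset of the values $d(x,y)$ with $(x,y)\in A\times B$. A *multiset linkage* is given by $D(A,B)=F(d(A,B))$, where $F$ is any real function on nonempty finite multisets of positive numbers with $F(\{t\})=t$.

The single, complete, median and average linkages correspond to the minimum, maximum, median and mean. The linkages based on power means [11] or ordered weighted averages [12] are further examples.

**Notation 2.2.** For a multiset $U$, we obtain $m\cdot U$ by multiplying all multiplicities by $m$, and $U+t$ by adding $t$ to all elements. For $0<s\le1$, let $q_U(s)$ be the $\lceil s|U|\rceil$-th smallest element of $U$. We write $U\prec V$ if $q_U(s)<q_V(s)$ for all $s$. This relation is unchanged when $U$ or $V$ is replicated. If $|U|=|V|$, it means that some bijection sends each element of $U$ to a strictly larger element of $V$.

**Example 2.3.** Let $S=\{0,2,4,8\}\subset\mathbb R$ and $C=\{0,2,4\}$, which is not an Apresjan cluster. The first merge produces $\{0,2\}$ or $\{2,4\}$. In both cases average linkage forms $C$ next, so $C$ is min-closed for this linkage. It is not min-closed for complete linkage, which may form $\{0,2\}$ and then $\{4,8\}$.

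We formalize our question in two ways. The first is the problem $\mathrm{MinClosed}(D)$: given a dataset with rational dissimilarities and a subset $C$, decide whether $C$ is $D$-min-closed. The second describes conditions of Apresjan's type.

**Definition 2.4.** A *test of width $r$* for $C$ is an ordered partition $(P_1,\dots,P_r)$ of $S$, with empty classes allowed, in which each class is contained in $C$ or disjoint from $C$. Its *summary* records which classes lie in $C$, the sizes $|P_i|$, and all the multisets $d(P_i,P_j)$.

A *criterion of width $r$* for $n$ objects is a set $\Phi$ of summaries with the following property. In every dataset of size $n$, a nonempty subset is $D$-min-closed if and only if all its tests of width $r$ have their summary in $\Phi$. The least possible $r$ is denoted by $\mathrm{width}_D(n)$.

No computability is required of $\Phi$. For a multiset linkage, the $D$-Apresjan condition has this form with width 5: the classes are $X$, $Y$, $Z$, the rest of $C$ and the rest of $S$. Also $\mathrm{width}_D(n)\le n$, because the partition into singletons reveals the whole dataset.

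## 3 Preliminary results

**Theorem 3.1.** *For a multiset linkage $D$ given by $F$, the following are equivalent.*

*(i) $D$ preserves Apresjan clusters.*

*(ii) $U\prec V$ implies $F(U)<F(V)$.*

*(iii) In every dataset, every Apresjan cluster is $D$-Apresjan.*

*These conditions imply $\min U\le F(U)\le\max U$ for all $U$.*

*Proof.* The last assertion follows from (ii) by comparing $U$ with one-element multisets.

(ii)⇒(iii). Let $X,Y$ be disjoint nonempty subsets of an Apresjan cluster, and let $Z\neq\emptyset$ lie outside it. Each triple of $X\times Y\times Z$ satisfies $d(x,y)<d(x,z)$. Hence $|Z|\cdot d(X,Y)\prec|Y|\cdot d(X,Z)$, so $d(X,Y)\prec d(X,Z)$ and $D(X,Y)<D(X,Z)$. Positivity follows from $F\ge\min$.

(iii)⇒(i) was recalled in Section 2.

(i)⇒(ii). Consider datasets partitioned into nonempty sets $X,Y,Z$ such that:

- distinct objects of the same set are at dissimilarity $\varepsilon$, and objects of different sets are at dissimilarity greater than $\varepsilon$;
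- $\max d(x,Y)<\min d(x,Z)$ for each $x\in X$;
- the values on $Y\times Z$ exceed all the others.

Then $X$, $Y$, $Z$ and $X\cup Y$ are Apresjan clusters, so every run forms them. Suppose that
$$D(Z',Z'')<D(X,Y)\quad\text{for all disjoint nonempty }Z',Z''\subseteq Z.\tag{1}$$
Then $Z$ is formed before $X\cup Y$, so every run reaches the partition $\{X,Y,Z\}$. There $\{X,Y\}$ must be the only minimal pair, whence
$$D(X,Y)<D(X,Z).\tag{2}$$
We use this three times.

First take $|X|=|Z|=1$, $d(X,Y)=m\cdot\{t\}$ and $d(X,Z)=\{t'\}$ with any $t'>t$. Condition (1) is vacuous, so $F(m\cdot\{t\})\le t$. In particular, the left side of (1) never exceeds $\varepsilon$.

Next take $|X|=|Y|=1$, $d(X,Z)=U$ and $d(X,Y)=\{t\}$ with $\varepsilon<t<\min U$. Now (1) holds, and (2) yields $F(U)\ge\min U$. Consequently (1) holds in all the datasets considered.

Finally take $X=\{x_1,\dots,x_m\}$, with $d(x_i,y)=r_i$ for $y\in Y$ and $d(x_i,z)=r_i'>r_i$ for $z\in Z$. We obtain
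$$F(m_1\cdot R)<F(m_2\cdot R')\quad\text{whenever }|R|=|R'|,\ R\prec R'\text{ and }m_1,m_2\ge1.\tag{3}$$
Given $U\prec V$, choose $\eta>0$ with $U+\eta\prec V-\eta$. Three applications of (3) give
$$F(U)<F\big(|V|\cdot(U+\eta)\big)<F\big(|U|\cdot(V-\eta)\big)<F(V).\qquad\square$$

In particular, the median, all quantiles and all power means preserve Apresjan clusters. The next lemma shows that, on suitable multisets, every such linkage other than single linkage reacts to large values as complete linkage does.

**Lemma 3.2.** *Let $F\ne\min$ satisfy condition (ii). There exist an integer $k$, a multiset $E$ of $k^2$ positive rationals with at most two distinct values, and rationals $\eta>0$ and $M>\max E$, with the following property. Let $V$ be a multiset union of at most 36 pieces, each equal to one of*
$$E+\eta,\ E+2\eta,\ \dots,\ E+6\eta,\quad k^2\cdot\{M\}.$$
*If at least one piece is $k^2\cdot\{M\}$, then $F(V)>F(E+7\eta)$.*

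*Proof.* Choose $U$ and rationals $\alpha,\beta$ with $\min U<\alpha<F(U)\le\max U<\beta$. Put $\rho=35/36$, choose $J\ge1$ with $\rho^J\le1/|U|$, and let $k=6^J$. For $0\le j\le J$, let $E_j$ consist of $\rho^jk^2$ copies of $\alpha$ and $(1-\rho^j)k^2$ copies of $\beta$. Then $U\prec E_J$.

Choose a rational $\eta>0$ with $\alpha+7J\eta<F(U)$, and put $g_j=F(E_j+7(J-j)\eta)$. We have
$$g_0=\alpha+7J\eta<F(U)<F(E_J)=g_J,$$
so $g_j<g_{j+1}$ for some $j<J$. Set
$$\sigma=7(J-j-1)\eta,\qquad E=E_j+\sigma,\qquad E'=E_{j+1}+\sigma,\qquad M=\beta+\sigma+1.$$
The inequality $g_j<g_{j+1}$ reads $F(E+7\eta)<F(E')$.

All elements of $V$ exceed $\alpha+\sigma$. Those not exceeding $\beta+\sigma$ have proportion at most $\frac{35}{36}\rho^j=\rho^{j+1}$. Hence $E'\prec V$, and $F(E')<F(V)$. $\square$

We now describe the process to be imitated.

**Definition 3.3.** A *layered graph* has edges with levels in $\{1,\dots,6\}$, three distinguished vertices $o,a,b$, and an independent set $T$ of other vertices, subject to the following conditions.

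- The edges meeting $\{o,a,b\}$ are the edges $oz$ with $z\in T$, of level 4, the edge $oa$, of level 5, and the edge $ab$, of level 6. All other edges have level at most 3.
- Cliques have at most six vertices, and no triangle consists of edges of level 1.

Two disjoint cliques are *joined* if their union is a clique. The *level* of the pair is then the largest level of an edge between them. A *play* starts from the singletons and merges a joined pair of least level for as long as one exists. The graph is *homogeneous* if, at each stage of each play, all the edges between any two joined classes have the same level.

If $P\cup Q$ is joined to $R$, then so is $P$, at no higher level. Thus levels never decrease along a play, and we call *phase $\ell$* the merges of level $\ell$. Phase 1 merges the edges of a maximal matching of the level-1 graph, which we call the *opening*.

No edge meeting $\{o,a,b\}$ lies in a triangle. So if some vertex of $T$ is still a singleton after phase 3, then $o$ is merged with such a vertex, and $\{a,b\}$ is formed. Otherwise $\{o,a\}$ is formed, and we call the play *destructive*.

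**Definition 3.4.** Let a dataset be partitioned into blocks $B_v$ indexed by the vertices of a layered graph $\Gamma$, and put $B_P=\bigcup_{v\in P}B_v$. The dataset *simulates* $\Gamma$ for $D$ if there are numbers $\tau_0<\dots<\tau_6$ such that:

- (S1) every run forms all the blocks before it merges objects of different blocks;
- (S2) at each stage of each play, two classes $P,Q$ satisfy $\tau_{\ell-1}<D(B_P,B_Q)\le\tau_\ell$ if they are joined at level $\ell$, and $D(B_P,B_Q)>\tau_6$ if they are not joined;
- (S3) $D(B_u,B_v)$ is the same for all edges $uv$ of level 1.

**Lemma 3.5.** *In a simulating dataset, every run forms the blocks and then carries out a play. Its hierarchy omits $C=B_a\cup B_b$ exactly when this play is destructive. Moreover, every maximal matching of the level-1 graph is the opening of some run.*

*Proof.* By (S2), as long as some pair is joined, every minimal pair is a joined pair of least level. With (S1), this proves the first assertion by induction. A destructive play forms $B_o\cup B_a$, which properly overlaps $C$, whereas any other play forms $C$. During phase 1, the joined pairs of level 1 are pairs of singletons, because there is no triangle of level 1. By (S3) they are all minimal, so any maximal matching can be followed. $\square$

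**Proposition 3.6.** *Let $D$ be a multiset linkage that preserves Apresjan clusters and is not single linkage. Every homogeneous layered graph is simulated by a dataset whose blocks have $k$ objects and whose nonzero dissimilarities lie in a set of 14 rationals. Both $k$ and this set depend only on $D$.*

*Proof.* Take $k,E,\eta,M$ from Lemma 3.2. Order the vertices, and arrange $E$ in a fixed $k\times k$ matrix. For an edge $uv$ of level $\ell$ with $u<v$, define $d$ on $B_u\times B_v$ by adding $\ell\eta$ to all entries of this matrix. Put $d=M$ between the blocks of nonadjacent vertices, and $d=\frac12\min E$ between distinct objects of a block.

Property (S1) follows from $\min\le F\le\max$, and (S3) is immediate. Put $\tau_\ell=F(E+(\ell+\frac12)\eta)$. If $P,Q$ are joined at level $\ell$, homogeneity gives $d(B_P,B_Q)=|P||Q|\cdot(E+\ell\eta)$. By Theorem 3.1(ii), $D(B_P,B_Q)$ then lies strictly between $\tau_{\ell-1}$ and $\tau_\ell$. If $P,Q$ are not joined, Lemma 3.2 applies because $|P||Q|\le36$, and it gives $D(B_P,B_Q)>\tau_6$. $\square$

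## 4 A dichotomy for the multiset linkages that preserve Apresjan clusters

The following construction lets the ties choose permutations, and lets the later merges check them. It uses only a constant number of vertices for each permuted element, which is what makes the resulting bounds tight.

Let $G$ and $H$ be graphs on $\{1,\dots,p\}$. An *embedding* of $G$ into $H$ is a permutation that sends edges of $G$ to edges of $H$. Let $G_{13}$ and $H_{13}$ be the adjacency relations of $G$ and $H$. Let $G_{12},G_{23},H_{12},H_{23}$ all be the equality relation.

The graph $\Gamma(G,H)$ has three *sides* $c=1,2,3$, with vertices $u_i^c,w_i^c,z_i^c$ for $1\le i\le p$. The set $T$ consists of all the $z_i^c$, and $o,a,b$ are attached as in Definition 3.3. The other edges are as follows, where $i,j$ are arbitrary and $c<c'$.

| Level | Edges |
|---|---|
| 1 | $u_i^cw_j^c$ |
| 2 | $u_i^cw_j^{c'}$ and $w_i^cu_j^{c'}$ |
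| 2 | $u_i^cu_j^{c'}$ if $(i,j)\in G_{cc'}$ |
| 2 | $w_i^cw_j^{c'}$ if $(i,j)\notin H_{cc'}$ |
| 3 | $z_i^cu_i^c$ and $z_i^cw_j^c$ |

The level-1 edges form three disjoint copies of $K_{p,p}$. An opening is therefore a triple of permutations $(\pi_1,\pi_2,\pi_3)$. It creates the *couples* $K_i^c=\{u_i^c,w^c_{\pi_c(i)}\}$.

**Lemma 4.1.** *$\Gamma(G,H)$ is a homogeneous layered graph. A play is destructive if and only if $\pi_1=\pi_2=\pi_3$ and this permutation is an embedding of $G$ into $H$.*

*Proof.* A clique contains at most one vertex $u$ and one vertex $w$ from each side. A clique containing $z_i^c$ lies in $\{z_i^c,o\}$ or in some $\{z_i^c,u_i^c,w_j^c\}$. Hence cliques have at most six vertices, and the graph is layered.

Phase 2 can only form unions of couples from distinct sides. After phase 1, each vertex $w$ shares its class with the vertex $u$ of its couple. So the only class other than $\{o\}$ that can then be joined to $\{z_i^c\}$ is $K_i^c$ itself. Therefore phase 3 merges $z_i^c$ exactly when $K_i^c$ was left alone in phase 2. It follows that the play is destructive exactly when phase 2 is empty, that is, when no two couples are joined.

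Couples of the same side are never joined. For $c<c'$, the couples $K_i^c$ and $K_j^{c'}$ are joined exactly when
$$(i,j)\in G_{cc'}\quad\text{and}\quad(\pi_c(i),\pi_{c'}(j))\notin H_{cc'}.$$
For $cc'=12$ and $cc'=23$, the absence of such a pair means $\pi_1=\pi_2$ and $\pi_2=\pi_3$. For $cc'=13$, it then means that the common permutation is an embedding.

It remains to check homogeneity. Let $P,Q$ be joined classes. If $P\cup Q$ meets $\{o,a,b\}$, both are singletons. Otherwise, if $P\cup Q$ contains a vertex $z$, this vertex is a singleton class, since the triples formed in phase 3 are maximal cliques. All edges between $P$ and $Q$ then have level 3. In the remaining case, each of $P,Q$ is a singleton or a union of couples. If they meet a common side, each has just one vertex on that side, so both are singletons. If not, all edges between them have level 2. $\square$

We use the following theorem of Cygan *et al.* [7, Theorem 3 and the discussion after it]. Unless ETH fails, the existence of an embedding between two graphs on $p$ vertices cannot be decided in time $2^{o(p\log p)}$. Here ETH asserts that, for some $\delta>0$, 3-SAT with $m$ variables cannot be solved in time $2^{\delta m}$ times a polynomial.

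**Theorem 4.2.** *Let $D$ be a multiset linkage that preserves Apresjan clusters.*

*(a) If $D$ is single linkage, then $\mathrm{width}_D(n)\le3$, and $\mathrm{MinClosed}(D)$ is solvable with $O(n^2)$ operations.*

*(b) In every other case:*

1. *$\mathrm{MinClosed}(D)$ is coNP-hard;*
2. *unless ETH fails, it cannot be solved in time $2^{o(n\log n)}$, even when $|C|$ is bounded and $d$ takes its values in a fixed finite set;*
3. *unconditionally, $\mathrm{width}_D(n)=\Theta(n)$.*

*Proof.* (a) This is the classical description of single linkage by connectivity. Let $C\ne S$ and $\delta=\min d(C,S\setminus C)$. We claim that $C$ is min-closed if and only if
$$\min d(X,C\setminus X)<\delta\quad\text{for all }\emptyset\ne X\subsetneq C.\tag{4}$$
Assume (4). While $C$ is a union of several classes, each of them is closer to another class of $C$ than to any class outside $C$. So $C$ is formed.

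Now let $X$ violate (4), and take a run that forms $C$. Consider its first merge of a subset of $X$ with a subset of $C\setminus X$. This merge has value at least $\delta$. Some pair made of a class inside $C$ and a class outside has value $\delta$, so it is also minimal. Merging that pair instead destroys $C$.

Condition (4) has width 3. It says that the pairs with $d<\delta$ connect $C$, which can be checked with $O(n^2)$ operations.

(b) Let $d_{G,H}$ be the dissimilarity that Proposition 3.6 associates with $\Gamma(G,H)$. It has $k(9p+3)$ objects and is computable in polynomial time. Put $C=B_a\cup B_b$. Lemmas 3.5 and 4.1 give
$$C\text{ is not }D\text{-min-closed for }d_{G,H}\iff G\text{ embeds into }H.\tag{5}$$
The embedding problem contains the Hamiltonian cycle problem, which proves 1. The number of objects is linear in $p$, so [7] proves 2.

For 3, we use the fooling-set method of communication complexity [13]. Let $n$ be large, and let $p$ be maximal with $k(9p+3)\le n$. Complete each dataset to size $n$ by adding objects at dissimilarity $M$ from all others. The linkage value of such an object with any class is $M$, and $M>\tau_6$ by Lemma 3.2. These objects therefore take no part in the play, and (5) remains valid.

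Choose a family $\mathcal G$ of pairwise nonisomorphic graphs on $\{1,\dots,p\}$, all with the same number of edges, such that
$$|\mathcal G|\ge\frac{2^{p(p-1)/2}}{p!\,p^2}.$$
Let $\Omega$ be the set of ordered pairs of objects, one in a block $B_{u_i^1}$ and the other in a block $B_{u_j^3}$. On $\Omega$, the map $d_{G,H}$ depends only on $G$. Outside $\Omega$, it depends only on $H$.

Let $\Phi$ be a criterion of width $r\le n$. For each $G\in\mathcal G$, equivalence (5) provides a test $(P_1,\dots,P_r)$ for $C$ whose summary under $d_{G,G}$ is not in $\Phi$. Define the *record* of $G$ as this test together with $14r^2$ counts. For each $i,j$ and each of the 14 values, we count the pairs of $\Omega\cap(P_i\times P_j)$ on which $d_{G,G}$ takes that value.

Suppose that $G$ and $G'$ have the same record. Their common test then has the same summary under $d_{G',G}$ as under $d_{G,G}$. Hence $C$ is not min-closed for $d_{G',G}$, and $G'$ embeds into $G$. The two graphs have equally many edges, so they are isomorphic and $G'=G$.

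The records are thus distinct. The counts in a record sum to at most $n^2$, so
$$|\mathcal G|\le n^n\binom{n^2+14r^2}{14r^2}.$$
Put $\gamma=14r^2/n^2$. Taking logarithms and using $\binom Nm\le(eN/m)^m$, we get
$$\frac1{162k^2}-o(1)\le\gamma\log_2\big(e(1+1/\gamma)\big).$$
The right side tends to 0 with $\gamma$. Hence $\gamma$ is bounded away from 0, and $r=\Omega(n)$. $\square$

**Remark 4.3.** There are at most $n^{2n}$ runs. If values of $F$ can be compared in polynomial time, $\mathrm{MinClosed}(D)$ therefore lies in coNP and is solvable in time $2^{O(n\log n)}$ times a polynomial. So statement 2 is tight. Under ETH, it also excludes any characterization made of a bounded number of quantifiers over subsets of $S$, in any alternation, followed by a polynomial-time test. Such a characterization could be evaluated in time $2^{O(n)}$.

**Remark 4.4.** Repeating the algorithm with random tie-breaking is not a reliable test either. If the minimal pair is chosen uniformly, then $\pi_1,\pi_2,\pi_3$ are independent and uniform, by symmetry. When $G=H$ is a path and $p\ge2$, the set $C$ is not min-closed, yet a run omits it with probability only $2/(p!)^3=2^{-\Theta(n\log n)}$.

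## 5 Standard linkages and the role of the Apresjan hierarchy

Four further standard linkages are not multiset linkages.

- The *weighted average* linkage satisfies $D(A_1\cup A_2,B)=\frac12[D(A_1,B)+D(A_2,B)]$ when $A_1$ and $A_2$ are merged.
- The *Hausdorff* linkage is $\max\{\max_{x\in A}\min d(x,B),\ \max_{y\in B}\min d(y,A)\}$.
- The *minimax* linkage is $\min_{x\in A\cup B}\max d(x,A\cup B)$.
- The *Ward* linkage is $I(A\cup B)-I(A)-I(B)$, where $I(X)=|X|^{-1}\sum_{\{x,y\}\subseteq X}d^2(x,y)$. Its input is the matrix of squared distances.

For the Hausdorff and minimax linkages we need a sparser graph. Satisfiability remains NP-complete for CNF formulas in which each variable occurs at most three times, and at most once per clause [17].

**Lemma 5.1.** *From such a formula $\varphi$ one can build, in polynomial time, a layered graph with no cycle of length 3 or 4 and with the following properties. If some play is destructive, then $\varphi$ is satisfiable. If $\varphi$ is satisfiable, then there is an opening all of whose plays are destructive.*

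*Proof.* For each occurrence $\lambda$ of a literal, create a path $\lambda\lambda'\lambda''$ with edges of level 1. Link any two complementary occurrences by an edge of level 1. Let $T$ have one vertex per clause, linked at level 3 to the occurrences in that clause. Attach $o,a,b$.

The level-1 graph is a forest, and each of its nontrivial components concerns a single variable. Thus every cycle passes through $T$. Two vertices of $T$ are nonadjacent and have no common neighbor except $o$. Two occurrences in the same clause are nonadjacent and have no common neighbor except that clause. Hence every cycle has length at least 5.

The occurrences left unmatched by an opening are pairwise noncomplementary. Phase 3 merges a clause vertex exactly when that clause contains such an occurrence. A destructive play therefore yields a satisfying assignment.

Conversely, given a satisfying assignment, match $\lambda\lambda'$ when $\lambda$ is false and $\lambda'\lambda''$ when $\lambda$ is true. This matching is maximal in the level-1 graph, and it leaves an unmatched occurrence in every clause. $\square$

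**Theorem 5.2.** *$\mathrm{MinClosed}(D)$ is coNP-complete for the complete, median, average, weighted average, Ward, Hausdorff and minimax linkages, even when $d$ is Euclidean. For the first five, it cannot be solved on Euclidean data in time $2^{o(n\log n)}$ unless ETH fails.*

*Proof.* A run that omits $C$ can be checked in polynomial time, so the problem is in coNP. Theorem 4.2 covers the first three linkages. For the others, by Lemma 3.5, it suffices to give simulating datasets. We impose the Euclidean condition at the end.

*Weighted average linkage.* Use $\Gamma(G,H)$ with one object per block. Put $d=\ell$ on edges of level $\ell$ and $d=7\cdot2^{10}$ on nonedges, and let $\tau_\ell=\ell$. For classes of at most six objects, $D(P,Q)$ is a convex combination of the elements of $d(P,Q)$, with all weights at least $2^{-10}$. It equals $\ell$ if the classes are joined at level $\ell$, and it is at least 7 if they are not joined.

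*Ward linkage.* Use the same graph and blocks. Put $d^2=L+f$ on distinct objects, where $L\ge0$, $f=100^\ell$ on edges of level $\ell$, and $f=100^7$ on nonedges. Then $D=L/2+D_f$, where $D_f$ is computed with $f$ in place of $d^2$.

Let $P,Q$ be joined at level $\ell$. Their inner edges have level at most $\ell$, and $D_f(P,Q)$ decreases when an inner value increases. Setting all inner values first to $100^\ell$ and then to 0 gives
$$\tfrac12\,100^\ell\le D_f(P,Q)\le\frac{|P||Q|}{|P|+|Q|}\,100^\ell\le3\cdot100^\ell.$$
If $P,Q$ are not joined, then $D_f(P,Q)\ge100^7/12-5\cdot100^6>3\cdot100^6$. So we may take $\tau_\ell=L/2+3\cdot100^\ell$.

*Hausdorff linkage.* Use the graph of Lemma 5.1, whose classes are vertices or edges, with one object per block. Put $d=\ell$ on edges of level $\ell$ and $d=7$ on nonedges, and let $\tau_\ell=\ell$. If $D(P,Q)\le6$, each vertex of either class has a neighbor in the other. Unless both classes are singletons, this creates a cycle of length 3 or 4. Hence (S2) holds.

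*Minimax linkage.* Use the same graph. Let $B_v$ consist of $v$ and one object $(v,v')$ for each neighbor $v'$ of $v$. Put $d=\frac12$ within blocks. If $vv'$ has level $\ell$, put $d((v,v'),y)=\ell$ for all $y\in B_{v'}$. Give the value 7 to all remaining pairs.

Two subsets of one block have linkage value $\frac12$, and subsets of different blocks have value at least 1. This gives (S1). Two blocks have value $\ell$ if their vertices form an edge of level $\ell$, and value 7 if the vertices are nonadjacent. Finally, each object is at dissimilarity less than 7 from at most two of the original vertices. So $D(B_P,B_Q)=7$ whenever $|P\cup Q|\ge3$. Thus (S2) and (S3) hold with $\tau_\ell=\ell$.

*Euclidean data.* We use the additive constant method [6]. Suppose that $d^2=\Lambda+f$ on distinct objects, with $0\le f\le\Lambda/n$. For every vector $\xi$ with zero sum,
$$\sum_{x,y}\xi_x\xi_y\,d^2(x,y)\le-\Lambda\|\xi\|_2^2+\frac\Lambda n\|\xi\|_1^2\le0.$$
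By Schoenberg's criterion [16], $d$ is then Euclidean. For Ward linkage, take $L=100^7n$. For the other six linkages, add $L=3n\max d$ to every nonzero dissimilarity. This adds $L$ to all linkage values, so the runs are unchanged, and the above condition holds with $\Lambda=L^2$. $\square$

We finish with a positive result. Recall that $D$ is *reducible* if, for disjoint nonempty $X,Y,Z$,
$$D(X,Y)\le\min\{D(X,Z),D(Y,Z)\}\implies\min\{D(X,Z),D(Y,Z)\}\le D(X\cup Y,Z).$$
The complete, median, average and minimax linkages are reducible [5, Corollary 3.8]. Apresjan clusters are $D$-Apresjan for the minimax and Hausdorff linkages [5, proof of Theorem 5.3].

**Theorem 5.3.** *Let $D$ be a reducible multiset linkage that preserves Apresjan clusters, or the minimax or Hausdorff linkage. Let $C$ be a nonempty subset that is not an Apresjan cluster. Let $A$ be the smallest Apresjan cluster containing $C$, and let $A_1,\dots,A_\Delta$ be the maximal Apresjan clusters strictly contained in $A$. Then $C$ is $D$-min-closed if and only if it is formed by each of the at most $\Delta^{2\Delta}$ runs on $A$ that start from the partition $\{A_1,\dots,A_\Delta\}$.*

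*Proof.* Since $A$ is min-closed, no minimal pair consists of a proper part of $A$ and a class outside $A$. The merges inside $A$ of a run on $S$ form a run on $A$. Conversely, any run on $A$ extends to $S$: perform its next merge whenever some minimal pair lies inside $A$, and otherwise merge any minimal pair. We may thus assume $S=A$.

The $A_i$ are min-closed. Hence each merge is either *inner*, within some $A_i$, or *outer*, between two unions of sets $A_i$. Consider a step with minimal value $h$ at which $A_i$ is still split. We claim that
$$D(A_i,Z)>h\quad\text{for all nonempty }Z\subseteq S\setminus A_i.\tag{6}$$
If $D$ is reducible, minimal values never decrease along a run. So $A_i$ will be formed from two classes $X,Y$ with $D(X,Y)\ge h$. As $A_i$ is $D$-Apresjan, we obtain, as in [5, Proposition 4.10],
$$h\le D(X,Y)<\min\{D(X,Z),D(Y,Z)\}\le D(A_i,Z).$$
For Hausdorff linkage, let $x,y\in A_i$ realize the diameter of $A_i$. Any two classes inside $A_i$ have linkage value at most $d(x,y)$. Hence $h\le d(x,y)<\min d(x,Z)\le D(A_i,Z)$. This proves (6).

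Form the *coarse partition* by replacing the pieces of each split $A_i$ with $A_i$. Inner merges do not change it. By (6), whenever some outer pair is minimal, the minimal pairs of the coarse partition are exactly the minimal outer pairs. So the outer merges of any run form a run started from $\{A_1,\dots,A_\Delta\}$.

Conversely, any run started from this partition can be followed: perform its next merge when some outer pair is minimal, and a minimal inner merge otherwise. As $C$ lies in no $A_i$, only an outer merge can form it, and the theorem follows. $\square$

Every Apresjan cluster is a closed ball around each of its objects, so $A$ and the $A_i$ can be found in polynomial time. When linkage values can be compared in polynomial time, Theorem 5.3 solves $\mathrm{MinClosed}(D)$ in time $2^{O(\Delta\log\Delta)}$ times a polynomial. Since $\Delta\le n$, Theorem 4.2 shows that this exponent is optimal under ETH, up to a constant factor, for all the multiset linkages concerned except single linkage.

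**Remark 5.4.** Hausdorff linkage needed its own argument because it is not reducible, although it is listed in [5, Corollary 3.8]. For $X=\{0\}$, $Y=\{4\}$ and $Z=\{-1,5\}$, we have $D(X,Y)=4$ and $D(X,Z)=D(Y,Z)=5$, but $D(X\cup Y,Z)=1$. Inversions for this linkage were observed in [4].

## 6 Final remarks

Among the multiset linkages that preserve Apresjan clusters, single linkage is the only one whose min-closed subsets have a criterion of bounded, or even sublinear, width. Unless P = NP, it is also the only one for which they can be recognized in polynomial time. For every other linkage of the class, the gap in [5] between an exact condition on runs and a sufficient condition on subsets cannot be closed by a condition of Apresjan's type.

Three cases remain open. For the Hausdorff and minimax linkages, we do not know whether time $2^{O(n)}$ suffices. We have not treated the centroid and weighted centroid linkages, which do not preserve Apresjan clusters. Finally, our Euclidean datasets have dimension up to $n-1$, and the problem may be easier in fixed dimension.
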